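# A sharp threshold and a lower bound for the conjugate gradient like method in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the conjugate gradient like method of Estatico, Gratton, Lenti and Titley-Peloquin for a consistent linear equation $Ax=b$, where $A:L^p\to L^r$, $1<p<2$ and $1<r<\infty$. Its step size is defined as the global minimizer of a nonconvex function of one variable, but is computed in practice by a local search. We determine when local optimality is enough. If $pr>2$, every run with locally optimal, residual-nonincreasing steps, infinitely many of them nonzero, converges strongly to the minimum $p$-norm solution. If $pr\le2$, there are an operator of rank two and an open set of data in its range for which first local minimizers lead to a point that is not a solution. We also prove a worst-case lower bound for global minimizers when $r<2$. On $2\times2$ systems, a relative residual $\sigma$ can require $c\,\sigma^{-\Theta}$ iterations, with an explicit $\Theta\ge r/(r-1)>2$, whereas the Landweber method needs $O(\sigma^{-2})$. For $p=r=1.2$ the exponent is $95/3$.

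**Keywords** Banach spaces · Conjugate gradient method · Line search · Lower bounds

**Mathematics Subject Classification** 65J20 · 47A52 · 65K05

## 1 Introduction

We consider the computation of the minimum norm solution $\bar x$ of

$$Ax=b, \tag{1}$$

where $A:L^p\to L^r$ is linear and bounded, $1<p<2$, $1<r<\infty$ and $b\in\mathcal R(A)$. Exponents close to one are of particular interest, since a small $p$ favours sparse solutions and a small $r$ limits the influence of outliers.

The Landweber method of Schöpfer, Louis and Schuster [9] solves (1) by gradient steps in the dual space. To speed it up, Estatico, Gratton, Lenti and Titley-Peloquin [5] added a multiple of the previous direction and chose the step that minimizes the residual over a prescribed interval. They proved strong convergence of this conjugate gradient (CG) like method for all the above $p$ and $r$. In experiments with $r=2$ it was much faster than the Landweber method.

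The duality map bends the search line, so the minimization that defines the step is not convex. The theory in [5] assumes a global minimizer. The procedures in [5, Section 5], a secant iteration and a trust-region method, are local, and the appropriate computation of the step is left there as an open problem. No bound on the number of iterations is given. We show how far the theory can be improved in these two respects.

First, the convergence theorem extends to locally optimal steps, infinitely many of them nonzero, if and only if $pr>2$. For $p=r$ the threshold is $\sqrt2$. At and below the threshold the method can be attracted to a non-solution, and this persists under perturbations of the data within the range of the operator.

Second, for $r<2$ no theorem can guarantee that the method is as fast as Landweber's, even with global minimizers. Its worst-case cost has a strictly larger exponent, and our lower bound acquires an additional term when $pr<2$. Both negative results hold for every value of the relaxation parameter allowed in [5].

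Failures of line search methods have a long history. Wolfe [10] showed that steepest descent can zigzag into a nonoptimal kink of a nonsmooth convex function. Powell [8] showed that the Polak–Ribière method with first local minimizers can fail on a nonconvex function. Bolte and Pauwels [2] constructed a Legendre function for which mirror descent does not converge. Closest to our mechanism are the spurious stationary points of Chen, Li and So [3], near which Bregman methods stagnate when the gradient of the kernel blows up at the boundary of its domain. In our examples the objective is differentiable and strictly convex, there is no boundary, and the geometry and the starting point are prescribed. The failure comes from the interaction of the two duality maps.

Selecting a slow trajectory from low-dimensional line search dynamics is also the approach of Halbey et al. [6] to the Frank–Wolfe method. The CG-type method of Heber, Schöpfer and Schuster [7] uses Bregman projections instead of residual minimization, and our results do not concern it.

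Section 2 fixes the notation and recalls the algorithm. Section 3 proves convergence for $pr>2$, and Section 4 gives the counterexample for $pr\le2$. Section 5 contains the lower bound, and Section 6 some conclusions.

## 2 Preliminaries

All spaces are real. We denote by $q$ and $s$ the Hölder conjugates of $p$ and $r$, and set

$$k=q-2>0,\qquad \bar r=\min\{r,2\},\qquad \bar s=\max\{s,2\}.$$

A direct computation gives

$$pr>2\iff k(\bar s-2)<2\iff (1+2/k)(\bar r-1)>1. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

### 2.1 Duality mappings

We write $j_r(y)=|y|^{r-1}\operatorname{sign}y$. The map $j_q:L^q\to L^p$ is continuously differentiable, and its derivative $D(z)$ is multiplication by $(q-1)|z|^k$.

Let $y,w$ lie in a bounded subset of $L^r$, and let $f=j_r(y+w)-j_r(y)$. The following standard estimates follow from their scalar versions and Hölder's inequality (see also [11]):

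$$\|f\|\le C\|w\|^{\bar r-1},\qquad \|f\|^{\bar s}\le C\langle f,w\rangle, \tag{3}$$

$$\langle f,w\rangle\ge c\|w\|^2\quad(r\le2),\qquad \langle f,w\rangle\ge c\int|y|^{r-2}w^2\quad(r>2). \tag{4}$$

### 2.2 The algorithm and its step sizes

**Algorithm 1** ([5]) Start from $z_0=0$. As long as $R_n>0$, compute

$$x_n=j_q(z_n),\qquad R_n=\|Ax_n-b\|,\qquad g_n=-A^*j_r(Ax_n-b),$$

$$p_0=g_0,\qquad p_n=g_n+\beta_np_{n-1},\qquad \beta_n=\gamma\frac{R_n^r}{R_{n-1}^r},\qquad z_{n+1}=z_n+\alpha_np_n .$$

The step $\alpha_n\in[0,T_n]$ is chosen by a search on $\Phi_n(\alpha)=\|Aj_q(z_n+\alpha p_n)-b\|^r$, where

$$T_0=\frac{q^{p-1}R_0^{p-r}}{\|A\|^p},\qquad T_n=\min\left\{\frac{K_nR_n^{2-r}}{\|A\|^2\|z_n\|^k},\ \frac{K_n'\|z_n\|}{\|A\|R_n^{r-1}}\right\}. \tag{5}$$

The relaxation parameter $\gamma\in(0,1/2)$ and the numerical factors $K_n,K_n'$ are those of [5, Algorithm 1]. That algorithm has a further parameter $d$, and we fix $d\|A\|$ strictly below its upper limit. Then $K_n\asymp K_n'\asymp1$, independently of $A$ and $b$.

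The function $\Phi_0$ is strictly convex in the variable $\alpha^{q-1}$, so the first step poses no difficulty. We always take $\alpha_0$ to be its minimizer on $[0,T_0]$.

**Definition 1** A step $\alpha_n\in[0,T_n]$ is *admissible* if $\Phi_n(\alpha_n)\le\Phi_n(0)$ and either $\alpha_n=T_n$ or $\Phi_n'(\alpha_n)\ge0$. It is *exact* if it is a global minimizer of $\Phi_n$ on $[0,T_n]$.

Exact steps are admissible. So is every local minimizer or critical point that does not increase the residual. This includes the *first local minimizer*, a choice that goes back to Curry [4].

**Lemma 1** *Let the steps be admissible. If Algorithm 1 stops, it stops at $\bar x$. Otherwise $(x_n)$ is bounded, $\inf_{n\ge1}\|z_n\|>0$ and $\sum_n\alpha_nR_n^r<\infty$. If moreover $R_n\to0$, then $x_n\to\bar x$ strongly.*

*Proof* We have $\|A\|\|x_n\|\ge R_0-R_1>0$ for $n\geq1$, which bounds $\|z_n\|$ from below. The other claims are established in the proof of [5, Theorem 3]: see its opening paragraph, its first step, its formula (30), and its third and fourth steps. Those parts use only $0\le\alpha_n\le T_n$ and $R_{n+1}\le R_n$. ∎

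## 3 CG with local step sizes: the case $pr>2$

Part (a) of the following theorem slightly extends [5, Theorem 3]. The main statement is (b).

**Theorem 1** *Let $1<p<2$, $1<r<\infty$ and $b\in\mathcal R(A)$. Consider an infinite run of Algorithm 1 with admissible steps. Then $x_n\to\bar x$ strongly in each of the following cases:*

*(a) infinitely many steps are exact;*

*(b) $pr>2$ and infinitely many steps are nonzero.*

Thus for $pr>2$ it suffices to search locally, and to call a global search only when the local one returns zero.

*Proof* By Lemma 1, it is enough to rule out $R_n\downarrow R_\infty>0$. We assume this and proceed in four steps:

1. the iterates converge, and the limit and its gradient have disjoint supports;
2. the convergence is geometric;
3. along a subsequence, the residual is close to a fixed polynomial curve;
4. the residual is still decreasing along this curve where the search stops, a contradiction.

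**First step: the limit point.** By Lemma 1, $\sum\alpha_n<\infty$ and $\inf T_n>0$. The directions are bounded, so $z_n\to z$, $x_n\to x$ and $g_n\to g$ in norm. Also $\beta_n\to\gamma$ and $p_n\to g/(1-\gamma)$. We have $g\ne0$, because $\langle g,\bar x-x\rangle=R_\infty^r$.

Put $D_n=D(z_n)$. For large $n$ we have $\alpha_{n-1}<T_{n-1}$, and admissibility gives

$$\langle g_n,D_np_{n-1}\rangle=-\tfrac1r\Phi_{n-1}'(\alpha_{n-1})\le0. \tag{6}$$

In the limit, $\int|z|^kg^2\le0$. Hence $gz=0$ almost everywhere, and

$$j_q(z_n+\alpha p_n)\to x+\left(\frac{\alpha}{1-\gamma}\right)^{q-1}j_q(g).$$

Since $\langle g,j_q(g)\rangle>0$, a small fixed $\alpha>0$ satisfies $\lim_n\Phi_n(\alpha)<R_\infty^r$. This excludes exact steps for large $n$ and proves (a).

From now on assume (b), and let $n$ be large. Put $t_n=\sum_{j\ge n}\alpha_j>0$. Since $(z-z_n)/t_n\to g/(1-\gamma)$ and $z=0$ on the support of $g$,

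$$t_n^{-k}\langle g,D_np_{n-1}\rangle\to(q-1)(1-\gamma)^{-k-1}\|g\|^q>0,\qquad \|D_ng\|\le Ct_n^k .$$

Define

$$y=Ax-b,\quad \xi_n=A(x_n-x),\quad f_n=j_r(y+\xi_n)-j_r(y),\quad e_n=g_n-g=-A^*f_n .$$

Then (6) implies

$$c\,t_n^k\le-\langle e_n,D_np_{n-1}\rangle=\langle f_n,AD_np_{n-1}\rangle. \tag{7}$$

**Second step: geometric decay.** Write $p_n=c_ng+m_n$, where $c_0=1$, $m_0=e_0$ and

$$c_n=1+\beta_nc_{n-1},\qquad m_n=e_n+\beta_nm_{n-1}.$$

The $c_n$ are bounded, and $S_n=\sup_{j\ge n-1}\|m_j\|$ tends to zero. By (7), $t_n^k\le C\|e_n\|(t_n^k+S_n)$. Since $\|e_n\|\le2S_n$, this gives $t_n^k\le CS_n^2$.

On $\{z\ne0\}$ we have $g=0$, so $z-z_n$ has norm at most $t_nS_n$ there. On $\{z=0\}$ the norm of $x_n$ is at most $Ct_n^{k+1}$. Therefore $\|x_n-x\|\le CS_n^{1+2/k}$. By (2) and (3), $\|f_n\|\le CS_n^{1+\epsilon}$ for some $\epsilon>0$. The recursion for $m_n$ now yields

$$S_{n+1}\le\gamma S_n+CS_n^{1+\epsilon}.$$

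Hence $S_n=O(\tilde\gamma^{\,n})$ for every $\tilde\gamma>\gamma$.

By (2) we can choose $\kappa\in(k/2,k]$ with $\kappa(\bar s-2)<1$. Set

$$M_n=\max\{\|f_n\|,\ t_n^\kappa\}>0 .$$

Both terms are bounded by powers of $S_n$ with exponent greater than one. So $\lambda^{-n}M_n\to0$ for some $\lambda<\gamma$, and there are infinitely many $n$ such that

$$M_i\le\lambda^{i-n}M_n\quad\text{for all }i\ge n. \tag{8}$$

We consider only these $n$ below. Note that $t_n^k\le M_n$.

**Third step: a polynomial curve.** Let $\pi_j=\beta_1\cdots\beta_j$, with $\pi_0=1$. Since $\beta_j\to\gamma>\lambda$, the series $m=\sum_{i\ge0}e_i/\pi_i$ converges. By (8),

$$\|m_j-\pi_jm\|\le\sum_{i>j}\frac{\pi_j}{\pi_i}\|e_i\|\le CM_n\qquad(j\ge n-1).$$

Put $\tau_n=\sum_{j\ge n}\alpha_j\pi_j$ and $\tilde t_n=\tau_n/\pi_{n-1}$. Then $\tau_n\le\tilde t_n\le t_n$ and $\tilde t_n\ge\beta_n\alpha_n$.

On $\{z\ne0\}$ we have $z_n=z-\tau_nm+O(t_nM_n)$ in norm. On $\{z=0\}$ both $z_n$ and $z-\tau_nm$ are $O(t_n)$. It follows that

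$$\|D_n-D(z-\tau_nm)\|\le C\big(t_n^k+(t_nM_n)^{\min\{k,1\}}\big)\le CM_n,$$

and that

$$x_n=j_q(z-\tau_nm)+O(t_nM_n),\qquad D_np_{n-1}=\pi_{n-1}D(z-\tau_nm)m+O(M_n).$$

Expand $\tau\mapsto j_q(z-\tau m)-x$ pointwise at $\tau=0$ to degree $\lceil k\rceil$. The coefficients lie in $L^p$. The remainder and its derivative are bounded by $C\tau^{k+1}|m|^{k+1}$ and $C\tau^k|m|^{k+1}$, and $|m|^{k+1}\in L^p$. Applying $A$ to the Taylor polynomial gives an $L^r$-valued polynomial $\xi$, independent of $n$, such that $\xi(0)=0$ and

$$\xi_n=\xi(\tau_n)+O(t_nM_n),\qquad AD_np_{n-1}=-\pi_{n-1}\xi'(\tau_n)+O(M_n). \tag{9}$$

Multiplying (7) by $\tilde t_n$, we obtain

$$c\,\tilde t_nt_n^k+\langle f_n,\tau_n\xi'(\tau_n)\rangle\le Ct_nM_n^2. \tag{10}$$

**Fourth step: the contradiction.** Let $H_n=\langle f_n,\xi_n\rangle\ge0$. We claim that

$$\langle f_n,\tau_n\xi'(\tau_n)\rangle\ge\tfrac12H_n-Ct_nM_n^2-o(\tau_n^{k+1}). \tag{11}$$

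Let $l\ge1$ be the order of vanishing of $\xi$ at zero, with $l=1$ if $\xi\equiv0$. Then $\tau\xi'(\tau)=l\xi(\tau)+O(\tau\|\xi(\tau)\|)$, so (9) gives

$$\langle f_n,\tau_n\xi'(\tau_n)\rangle\ge H_n-Ct_nM_n^2-C\tau_n\|f_n\|\,\|\xi(\tau_n)\|. \tag{12}$$

A) Let $r\le2$. By (4) and (9),

$$\|\xi(\tau_n)\|\le CH_n^{1/2}+Ct_nM_n. \tag{13}$$

By (3), it remains to bound $C\tau_nH_n^{1/2+1/\bar s}$. If $\bar s=2$, this is at most $H_n/2$. If $\bar s>2$, Young's inequality bounds it by $H_n/2+C\tau_n^{2+4/(\bar s-2)}$, and the last exponent exceeds $k+1$ by (2). This proves (11).

B) Let $r>2$. We prove (11) separately for the restrictions of all functions to $\{y=0\}$ and to $\{y\ne0\}$, and add the results. Inequality (12) holds on each set.

On the first set $\|f_n\|\|\xi_n\|=H_n$, and (11) follows from (9) and (12). On the second set, $(\int|y|^{r-2}w^2)^{1/2}$ is a continuous norm. It is equivalent to $\|w\|$ on the finite-dimensional span of the coefficients of $\xi$. Hence (4) and (9) again give (13), and we conclude as in A) with $\bar s=2$.

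Since $\tau_n^{k+1}\le\tilde t_nt_n^k$, inequalities (3), (10) and (11) yield

$$\|f_n\|^{\bar s}+\tilde t_nt_n^k\le Ct_nM_n^2 .$$

If $M_n=\|f_n\|$, then $t_n^{\kappa(\bar s-2)}\le M_n^{\bar s-2}\le Ct_n$. This fails for large $n$, because $\kappa(\bar s-2)<1$.

If $M_n=t_n^\kappa$, then (8) gives $t_{n+1}\le\lambda^{1/\kappa}t_n$. Hence $\tilde t_n\ge\beta_n\alpha_n\ge ct_n$, and so $t_n^k\le Ct_n^{2\kappa}$. This also fails for large $n$, because $2\kappa>k$. ∎

## 4 CG with local step sizes: the case $pr\le2$

**Theorem 2** *Let $p,r>1$ and $pr\le2$, and fix the parameters of Algorithm 1. There are an operator $A:L^p(0,1)\to L^r(0,1)$ of rank two and a nonempty relatively open subset of $\mathcal R(A)$ with the following property. For every $b$ in this set, Algorithm 1 with first local minimizers satisfies*

$$\Phi_n'(0)<0,\qquad 0<\alpha_n<T_n\qquad(n\ge1),$$

*and $x_n$ converges to a point $x_\infty$ with $Ax_\infty\ne b$.*

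Hence the condition $pr>2$ in Theorem 1(b) is necessary as well as sufficient.

In the example, one coordinate of $z_n$ starts with the wrong sign and has to pass through zero, where the derivative of $j_q$ vanishes. Meanwhile one component of the residual stays near zero, where the duality map of the data space is not Lipschitz. The iterates zigzag with shrinking steps and never complete the crossing. We set up the construction so that it also serves in Section 5.

### 4.1 A family of systems with two unknowns

Let $r\le\varrho<2$ and $\nu=\varrho-1$. For $\sigma,\eta>0$, $L\ge0$ and $a\in\mathbb R$, define $A:\ell^p(\mathbb R^2)\to\ell^\varrho(\mathbb R^3)$ and the data by

$$Ax=\big(u,\ \sigma x^{(2)}+Lu,\ \sigma x^{(2)}-Lu\big),\quad u=x^{(1)}-ax^{(2)},\qquad \bar x=(1+a\eta,\eta),\quad b=A\bar x. \tag{14}$$

The space $\ell^\varrho$ embeds isometrically into $L^r(0,1)$ for $r\le\varrho\le2$ [1, Section 6.4]. Identify $\ell^p(\mathbb R^2)$ with the functions that are constant on each half of $(0,1)$. Composing $A$ with the embedding and with averaging over the two halves gives a rank-two operator $L^p\to L^r$ with the same norm and the same minimum norm solution. Its iterates stay in the plane, with $g_n=-\nabla(R^r/r)(x_n)$, where $R(x)=\|Ax-b\|$. We may therefore work in $\mathbb R^2$.

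For $x^{(2)}<\eta$ we have $R(x)=(\eta-x^{(2)})\mathcal N(v)$, where

$$v=\frac{1-x^{(1)}+ax^{(2)}}{\eta-x^{(2)}},\qquad \mathcal N(v)=\big(|v|^\varrho+|\sigma+Lv|^\varrho+|\sigma-Lv|^\varrho\big)^{1/\varrho}.$$

The function $\mathcal N$ is even and strictly convex. With $\psi=\mathcal N'/\mathcal N$,

$$G(x):=-\nabla\log R(x)=\frac{\big(\psi(v),\ 1-(a+v)\psi(v)\big)}{\eta-x^{(2)}}. \tag{15}$$

The normalized directions $P_n=p_n/R_n^r$ obey $P_0=G(0)$ and $P_n=G(x_n)+\gamma P_{n-1}$.

We put $\psi_0=\psi(1/\eta)$ and parametrize $a$ by

$$a=1/\psi_0-1/\eta+\omega,\qquad\text{so that}\qquad G(0)=(\psi_0/\eta)\,(1,-\omega).$$

We also define

$$E(t)=\frac{(2\sigma^\varrho)^{1/\nu}}{q-1}\;t^{\,k(1/\nu-1)/2-1}.$$

We take $0<\omega\le\varepsilon$ and use two regimes.

- **(I)** $pr\le2$ and $\varrho=2/p$. The number $\sigma$ is fixed, $L$ is fixed and sufficiently large, $|\eta-1|\le\varepsilon$, and $\varepsilon\to0$. Here $k/\nu=q$ and $E$ is constant.
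- **(II)** $\varrho=r<2$, $L=0$ and $\eta=1$. The three numbers $\varepsilon$, $\sigma$ and $E(\varepsilon)$ tend to zero. Here $E(t)=c\,\sigma^st^{k(s-2)/2-1}$.

All statements below hold sufficiently close to these limits. The constants and the terms $o(1)$ are uniform in $n$, $\omega$ and $\eta$. In (II) the constants are also independent of $\sigma$.

Let $V=\{v:|v|\le1,\ |\psi(v)|\le\varepsilon^{k/4}\}$. In (I), $\psi$ vanishes only at zero and is increasing near zero, where $|\psi(v)|\sim|v|^\nu/(2\sigma^\varrho)$. In (II), $|\psi(v)|=|v|^\nu/(|v|^r+2\sigma^r)$. In both cases $V$ is an interval of length $o(1)$ around zero. On it, the slope $\chi=\psi/(1-(a+v)\psi)$ of $G$ has the sign of $v$ and satisfies

$$|v|=(1+o(1))\big(2\sigma^\varrho|\chi(v)|\big)^{1/\nu}. \tag{16}$$

Moreover, $\chi$ is strictly increasing on $V$, since $\chi'=\mathcal N\mathcal N''/(\mathcal N-(a+v)\mathcal N')^2$ for $v\neq0$.

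From now on $t_n$ denotes $-z_n^{(2)}$, and we write

$$v_n=v(x_n),\quad\chi_n=\chi(v_n),\quad\mu_n=\frac{P_n^{(1)}}{P_n^{(2)}},\quad\delta_n=\left(\frac{t_n}{z_n^{(1)}}\right)^{k/2},\quad y_n=\frac{|\chi_n|}{\delta_n},\quad B_n=\frac{\mu_n\operatorname{sign}\chi_n}{\delta_n}.$$

We call $z_n$ *regular* if $0<t_n\le2\varepsilon$, $v_n\in V$ and, when $n\ge2$,

$$\mu_{n-1}\chi_n=-\delta_n^2. \tag{17}$$

Condition (17) is the equation $\Phi_{n-1}'(\alpha_{n-1})=0$. A regular iterate has $z_n^{(1)}=1+o(1)$ and $R_n\asymp\sigma$. Hence, by (5),

$$T_nR_n^r\asymp\sigma^2. \tag{18}$$

**The first iterate.** The first search runs over $z=\zeta(1,-\omega)$, with

$$0\le\zeta\le q^{p-1}(R_0/\|A\|)^p\,\psi_0/\eta .$$

As $\sigma/(1+L)\to0$ and $\varepsilon\to0$, we have $\psi_0\to1$, $a\to0$ and $R_0/\|A\|\to1$. The upper bound for $\zeta$ then tends to $q^{p-1}>1$. In (I) we take $L$ so large that this bound exceeds $1+c$ and $|a|\le1$. In (II) these properties hold automatically.

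The residual on this ray is stationary, and hence minimal, where $\chi(v)=\omega^{q-1}$. This happens at $\zeta=1+o(1)$. Thus $z_1$ is regular, and

$$t_1=(1+o(1))\omega,\qquad \chi_1>0,\qquad y_1=\omega^{q/2},\qquad P_1=(\gamma\psi_0,1)+o(1). \tag{19}$$

**The directions.** If $z_1,\dots,z_n$ are regular, then (15) gives $P_n^{(2)}=(1+o(1))(1+\gamma+\dots+\gamma^{n-1})$. For $n\ge2$,

$$\mu_n=\gamma_n\mu_{n-1}+(1-\gamma_n)\chi_n,\qquad \gamma_n:=\frac{\gamma P_{n-1}^{(2)}}{P_n^{(2)}}=\gamma\,\frac{1-\gamma^{n-1}}{1-\gamma^n}+o(1).$$

Together with (17), this yields

$$B_n=(1-\gamma_n)y_n-\frac{\gamma_n}{y_n},\qquad \mu_n\chi_n+\delta_n^2=(1-\gamma_n)(\chi_n^2+\delta_n^2)>0. \tag{20}$$

The limiting form of the first expression is the Boole-type map

$$B(y)=(1-\gamma)y-\gamma/y,$$

whose positive zero is $\hat y=\sqrt{\gamma/(1-\gamma)}$.

### 4.2 The line search

**Lemma 2** *Fix $K>1$. Suppose that $z_1,\dots,z_n$ are regular, that $y_n\le K$ and $\delta_n/K\le|\mu_n|\le K$, and that*

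$$B_n<0\qquad\text{or}\qquad E(t_n)y_n^{1/\nu}\le(1-1/K)B_n. \tag{21}$$

*Parametrize the search ray up to the axis $z^{(2)}=0$ by*

$$z(\theta)=\big(z_n^{(1)}+(1-\theta)t_n\mu_n,\ -\theta t_n\big),$$

*with $\theta$ decreasing from $1$ to $0$. Then the residual strictly decreases until some $\theta_n\in(0,1)$ and strictly increases afterwards. This first local minimizer gives a regular iterate $z_{n+1}$, which depends continuously on $z_n$, $P_n$ and the parameters. Moreover $\Phi_n'(0)<0$, $0<\alpha_n<T_n$ and $\mu_n(v_{n+1}-v_n)<0$. Finally,*

$$(1-\theta_n)|B_n|=E(t_n)\left[\left(\frac{\theta_n^k}{|B_n|}\right)^{1/\nu}+\operatorname{sign}(B_n)\,y_n^{1/\nu}\right],\qquad y_{n+1}=\frac{\theta_n^{k/2}}{|B_n|}, \tag{22}$$

*where each term is understood up to a factor $1+o(1)$. In particular,*

$$1-\theta_n\le C\,E(t_n)/|B_n|. \tag{23}$$

*Proof* On the segment, $z^{(1)}=1+o(1)$ and $v=o(1)$. Put $\delta=|z^{(2)}/z^{(1)}|^{k/2}$. It decreases strictly along the segment, with $\delta=(1+o(1))\theta^{k/2}\delta_n$ and $\delta^2=o(|\mu_n|)$. Differentiation gives

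$$\frac{dv}{d\theta}=\frac{(q-1)t_n(z^{(1)})^k}{\eta-x^{(2)}}\big(\mu_n-(a+v)\delta^2\big)=(1+o(1))(q-1)t_n\mu_n. \tag{24}$$

By (15), the derivative of the residual in the direction of travel has the sign of $-W$, where

$$W=\big(\mu_n-(a+v)\delta^2\big)\psi(v)+\delta^2 .$$

At a zero of $W$ we have $|\psi(v)|\le C\delta_n$, so $v$ is interior to $V$. While $v\in V$, the function $W$ is a positive multiple of $\mu_n\chi(v)+\delta^2$, which decreases strictly along the segment by (24). Thus every zero is a change of sign from plus to minus, and there is at most one.

At $\theta=1$ we have $W>0$, by (19) or (20). At $\theta=0$ we have $W=\mu_n\psi(v)$. By (16),

$$|v_n|=(1+o(1))(q-1)\,t_n\delta_n\,E(t_n)\,y_n^{1/\nu}. \tag{25}$$

Therefore (21) and (24) give $\mu_nv<0$ at $\theta=0$, and $W<0$ there. So $W$ has exactly one zero $\theta_n$. Being a unique sign change, it depends continuously on the data.

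At this zero, (17) holds with index $n+1$. This gives regularity and the formula for $y_{n+1}$. Integrating (24), we find

$$|v_{n+1}|+\operatorname{sign}(B_n)|v_n|=(1+o(1))(q-1)t_n|\mu_n|(1-\theta_n).$$

With (16), (17) and (25), this proves (22), and (23) follows. Lastly,

$$\alpha_nR_n^r\asymp(1-\theta_n)t_n\le CE(t_n)t_n=o(\sigma^2)$$

in both regimes. So $\alpha_n<T_n$ by (18). ∎

The starting point of the algorithm is prescribed. The next lemma shows that the parameter $\omega$ nevertheless lets us steer $y_n$.

**Lemma 3** *Fix $I=[y_-,y_+]$ with $0<y_-<y_+<\hat y$, and let $\eta=1$. There are an index $N$, which tends to infinity in the limit considered, and a compact interval $J\subset(0,\varepsilon]$ with the following properties. For $\omega\in J$ and $1\le n<N$, Lemma 2 applies with a fixed $K$. The function $\omega\mapsto y_N$ is continuous and maps $J$ onto $I$.*

*In regime (I), there is moreover a nonempty open set of pairs $(\omega,\eta)$ for which Lemma 2 applies for $1\le n<N$ and $y_N\in I$. In regime (II), $t_N\ge c\varepsilon$ on $J$.*

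*Proof* At first we allow any $\eta$ permitted by the regime. Lemma 2 applies for $n=1$, since (19) gives $B_1\asymp\omega^{-k/2}$ and $E(t_1)y_1^{1/\nu}\le C\omega^{q/(2\nu)-1}=o(1)$.

Suppose that $n\ge2$, that $z_1,\dots,z_n$ are regular, that $\mu_{n-1}>0$, and that $y_2,\dots,y_n\le y_+$. By (17), $\chi_n<0$, $y_n=\delta_n/\mu_{n-1}$ and

$$\mu_n=\mu_{n-1}\big(\gamma_n-(1-\gamma_n)y_n^2\big).$$

The last factor lies in $[c,1/2]$. For $n$ larger than a fixed $n_0$, this follows from $y_+<\hat y$. For $n\le n_0$ it follows by induction, which gives $\mu_{n-1}\asymp1$ and $y_n=o(1)$.

Hence $0<\mu_n\le\mu_1$ and $B_n\le-c/y_n$, and Lemma 2 applies again. It gives $v_{n+1}<v_n<0$, so

$$y_{n+1}^2=\frac{|\chi_{n+1}|}{\mu_n}\ge\frac{2|\chi_n|}{\mu_{n-1}}=2y_n^2 .$$

Thus $y_n$ grows geometrically until it exceeds $y_+$. Over the preceding indices, $\sum y_n$ and $\sum1/|B_n|$ are bounded by a constant. The identity

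$$P_n^{(1)}=\gamma P_{n-1}^{(1)}\left(1-\frac{1-\gamma_n}{\gamma_n}\,y_n^2\right)$$

then gives $\mu_n\asymp\gamma^n$. Up to and including the first index at which $y_n>y_+$, we therefore have

$$y_n\asymp t_n^{k/2}\gamma^{-n}\le C\omega^{k/2}\gamma^{-n}\qquad(n\ge2). \tag{26}$$

Now take $\eta=1$. Let $N$ be the least index such that $y_N\ge y_+$ for some $\omega\in(0,\varepsilon]$. Then $y_N$ is continuous on $(0,\varepsilon]$. By (26) it tends to zero with $\omega$, and $N\to\infty$ as $\varepsilon\to0$. The intermediate value theorem provides $J$.

In (I), choose $\omega\in J\setminus\{\varepsilon\}$ with $y_N$ interior to $I$. This condition and the inequalities $y_n<y_+$ for $n<N$ persist for nearby $(\omega,\eta)$, by continuity.

In (II), (23) and the bound on $\sum1/|B_n|$ show by induction that $t_N\ge\omega/2$ whenever $\omega\asymp\varepsilon$. Applying (26) at $\omega=\varepsilon$ and $n=N-1$ gives $\varepsilon^{k/2}\gamma^{-N}\le C$. For $\omega\in J$, it gives $y_-\le C\omega^{k/2}\gamma^{-N}$. Hence $\omega\ge c\varepsilon$ on $J$, and $t_N\ge c\varepsilon$. ∎

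### 4.3 Proof of Theorem 2

We use regime (I).

**First step: the limiting map.** In view of (22), define $F(y)=\theta^{k/2}/|B(y)|$, where $\theta\in(0,1)$ solves

$$(1-\theta)|B(y)|=E\left[\theta^q|B(y)|^{-1/\nu}+\operatorname{sign}(B(y))\,y^{1/\nu}\right]. \tag{27}$$

The left side minus the right side has $\theta$-derivative at most $-|B(y)|$. We compare its signs at $\theta=0$ and $\theta=1$. There is a unique solution if $Ey^{1/\nu}<B(y)$. There is also one if $0<y<\hat y$, because then $y|B(y)|<1$. The map $F$ is smooth on these two open sets.

On $(0,\hat y)$, (27) implies

$$\sqrt{y/|B(y)|}\le F(y)\le1/|B(y)| .$$

Hence $F$ maps $(0,\hat y)$ onto $(0,\infty)$.

**Second step: an attracting fixed point.** Given $\theta\in(0,1)$, put

$$y_*^2=\frac{\gamma+\theta^{k/2}}{1-\gamma},\qquad E=\frac{(1-\theta)B(y_*)}{(1+\theta^{q/2})\,y_*^{1/\nu}}. \tag{28}$$

Then $y_*B(y_*)=\theta^{k/2}$, equation (27) holds, and $F(y_*)=y_*$. Let

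$$h=\frac{\theta^{q/2}}{1+\theta^{q/2}},\qquad \Gamma=\frac{y_*B'(y_*)}{B(y_*)}=1+2\gamma\theta^{-k/2}.$$

Logarithmic differentiation of (27) at $y_*$, with $E$ fixed, gives

$$\left(qh+\frac{\theta}{1-\theta}\right)\frac{d\log\theta}{d\log y}=\Gamma\left(1+\frac h\nu\right)-\frac{1-h}\nu .$$

Since $k/\nu=q$, it follows that

$$F'(y_*)=\frac{\Gamma(k+qh)-q(1-h)}{2qh+2\theta/(1-\theta)}-\Gamma .$$

This expression tends to $-(1+2\gamma)$ as $\theta\to1$, and to $+\infty$ as $\theta\to0$. We fix a value of $\theta$ at which it vanishes. We then choose $\sigma$ so that $E$ has the value (28), and $L$ as in Section 4.1.

Since $F'(y_*)=0$, there is a compact interval $U$ around $y_*$ on which $Ey^{1/\nu}<B(y)$ and for which $F(U)\subset\operatorname{int}U$. By the first step, there is a nondegenerate compact interval $I\subset(0,\hat y)$ with $F(I)\subset\operatorname{int}U$.

**Third step: the iterates are trapped.** Apply Lemma 3 with this $I$, and take $(\omega,\eta)$ in the open set that it provides. For $n\ge N$ we have $\gamma_n=\gamma+o(1)$. If $y_n\in I\cup U$, then Lemma 2 applies with a fixed $K$, and (20) and (22) give

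$$y_{n+1}=F(y_n)+o(1),\qquad \theta_n\le1-c,$$

uniformly in $n$. Fix $\varepsilon$ small enough. By induction, $y_n\in U$ for all $n>N$.

Hence $t_n\to0$ geometrically, and $v_n\to0$ by (25). So $x_n\to(1,0)$, where the residual equals $2^{1/\varrho}\sigma\eta>0$.

It remains to fix the operator. The pairs $(\omega,\eta)$ above correspond to an open set of pairs $(a,\eta)$. We may therefore fix $a$, and thus $A$, and let $\eta$ range over an open interval. Replacing $b$ by $\lambda b$ with $\lambda>0$ multiplies $x_n$ by $\lambda$, and $\alpha_n$ and $T_n$ by $\lambda^{p-r}$. The vectors $\lambda(1+a\eta,\eta)$ fill an open subset of $\mathbb R^2$, and its image is open in $\mathcal R(A)$. ∎

**Remark 1** The residual in Theorem 2 is bounded away from zero. So the discrepancy principle $R_n\le\tau\delta$ is never met if the noise bound $\delta$ is small. The version for noisy data [5, Algorithm 2] has different values of $\gamma$ and $K_n$, and an extra factor $(1-1/\tau)^{p-1}$ in $T_0$. Our construction applies to it as well when $q(1-1/\tau)>1$, that is, when $\tau>p$.

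## 5 CG with exact step sizes: a lower bound

By Theorem 1(a), exact steps restore convergence. We now show that it can be very slow.

**Theorem 3** *Let $1<p<2$ and $1<r<2$, fix the parameters of Algorithm 1, and put*

$$\Theta=s+\max\left\{0,\ s-2-\frac2{q-2}\right\}\left(\frac{2(q-1)}r-1\right).$$

*There is $c>0$ such that the following holds for every sufficiently small $\sigma>0$. There are an invertible matrix $A:\ell^p(\mathbb R^2)\to\ell^r(\mathbb R^2)$ and a vector $b\ne0$ for which Algorithm 1 with exact steps satisfies*

$$R_n\ge\frac\sigma4\|A\|\|\bar x\|\quad\text{and}\quad\|x_n-\bar x\|\ge\frac12\|\bar x\|\qquad\text{for all }n\le c\,\sigma^{-\Theta}.$$

Here $\Theta\ge s>2$, and $\Theta>s$ exactly when $pr<2$. For $p=r=3/2$, $4/3$ and $6/5$, the exponent is $3$, $15/2$ and $95/3$, respectively.

*Proof* We use regime (II). The last two rows of (14) are then equal, and we merge them:

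$$A=\begin{pmatrix}1&-a\\0&2^{1/r}\sigma\end{pmatrix},\qquad a=2\sigma^r+\omega,\qquad\bar x=(1+a,1).$$

We have $\|A\|\le2$ and $\|\bar x\|\le2$. As long as $x_n^{(2)}\le0$, we have $R_n\ge\sigma$ and $\|x_n-\bar x\|\ge1$. It therefore suffices to keep the iterates regular for $c\,\sigma^{-\Theta}$ steps.

**First step: a long run of first local minimizers.** When $E(t_n)=o(1)$, the limiting map in (22) is $F_0=1/|B|$. It has the fixed point

$$y_*=\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad F_0'(y_*)=-(1+2\gamma).$$

So there is a compact interval $U\subset(\hat y,\infty)$ around $y_*$ such that $F_0(U)$ contains a neighbourhood of $U$. Since $F_0$ maps $(0,\hat y)$ onto $(0,\infty)$, there is a compact interval $I\subset(0,\hat y)$ whose image also contains a neighbourhood of $U$. Apply Lemma 3 with this $I$, and put $J_N=J$.

Suppose that $n\ge N$, $y_n\in I\cup U$ and $E(t_n)\le CE(\varepsilon)$. Then Lemma 2 applies with a fixed $K$, and gives

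$$y_{n+1}=F_0(y_n)+o(1),\qquad t_{n+1}\ge\big(1-CE(\varepsilon)\big)t_n .$$

By the intermediate value theorem we can successively choose compact intervals $J_N\supset J_{N+1}\supset\cdots$ with $y_n(J_n)=U$ for $n>N$. For at least $c/E(\varepsilon)$ steps we have $t_n\ge t_N/2\ge c\varepsilon$, so the condition on $E(t_n)$ remains valid.

We obtain a value of $\omega$ for which Lemma 2 applies with a fixed $K$, and

$$t_n\asymp\varepsilon,\qquad|\mu_n|\ge c\,\varepsilon^{k/2}\qquad\text{for }1\le n\le c/E(\varepsilon). \tag{29}$$

**Second step: these steps are exact.** By (18), the search at step $n$ covers only points

$$z=\big(z_n^{(1)}+\lambda\mu_n,\ \lambda-t_n\big),\qquad0\le\lambda\le C\sigma^2 .$$

By Lemma 2, the first local minimizer is the unique minimizer for $\lambda\le t_n$. We choose $\varepsilon$ so that no $\lambda>t_n$ can compete with it.

A) Let $pr\ge2$. Fix $\varepsilon$ small, and let $\sigma\to0$. Then $C\sigma^2<t_n$, so no $\lambda>t_n$ is allowed. Also $E(\varepsilon)\asymp\sigma^s=\sigma^\Theta$.

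B) Let $pr<2$, so that $q-1>r$. Define $\varepsilon$ by

$$\varepsilon^{k/2}=\Lambda\,\sigma^{2(q-1)/r-1},$$

where $\Lambda$ is a large constant to be chosen. As $\sigma\to0$ we have $\varepsilon=o(\sigma^2)$, because $r<2$. Moreover, $E(\varepsilon)$ is a constant multiple of $\sigma^\Theta$.

Let $t_n<\lambda\le C\sigma^2$, and put $w=|\mu_n|\lambda=o(1)$. By (29),

$$\sigma^r\lambda^{q-1}\le C\sigma^{2(q-1)-r}\lambda^r\le C\Lambda^{-r}w^r, \tag{30}$$

with $C$ independent of $\Lambda$. Write

$$R^r=|\ell|^r+2\sigma^r(1-x^{(2)})^r,\qquad \ell=1-x^{(1)}+ax^{(2)}.$$

At $x_n$ we have $\ell=o(w)$, by (25). Between $x_n$ and the trial point, $x^{(1)}$ changes by at least $cw$, and $x^{(2)}$ changes by at most $2\lambda^{q-1}$. Since $|a|\le3\sigma^r$, (30) shows that $|\ell|\ge cw$ at the trial point. Using (30) again for the second term of $R^r$, we find

$$R^r-R_n^r\ge\big(c-o(1)-C\Lambda^{-r}\big)w^r>0,$$

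once $\Lambda$ is fixed large enough and $\sigma$ is small.

In both cases each first local minimizer in (29) is the unique exact step, and $1/E(\varepsilon)\asymp\sigma^{-\Theta}$. ∎

**Remark 2** If $pr\le2$, then $E$ is nondecreasing in regime (II), so the nested intervals of the first step can be continued forever. For $\omega\in\bigcap_nJ_n$, first local minimizers keep $R_n\ge\sigma$ for all $n$. Thus, for suitable data, local steps already fail for an invertible $2\times2$ matrix from $\ell^p$ to $\ell^r$.

**Remark 3** For comparison, we recall the Bregman distance argument for the Landweber method [9]. Normalize $\|A\|=\|\bar x\|=1$, and take

$$\beta_n=0,\qquad\alpha_n=c_0\min\{R_n^{2-r}\|z_n\|^{-k},\ R_n^{p-r}\}.$$

Put $u_n=\alpha_nR_n^{r-1}$ and $\Delta_n=\frac1q\|z_n\|^q-\langle z_n,\bar x\rangle+\frac1p\ge0$. For a small $c_0$ depending only on $p$, Taylor's formula gives

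$$\Delta_{n+1}\le\Delta_n-u_nR_n+C\big(\|z_n\|^ku_n^2+u_n^q\big)\le\Delta_n-\tfrac12u_nR_n .$$

Hence $\|z_n\|$ and $R_n$ are bounded by constants, $u_n\ge cR_n$, and $\sum R_n^2\le C$. The Landweber method therefore reaches $R_n<\frac\sigma4\|A\|\|\bar x\|$ within $O(\sigma^{-2})$ iterations on every problem (1) with $b\neq0$.

## 6 Conclusions

The convergence theorem of [5] extends to admissible steps, infinitely many of them nonzero, exactly when $pr>2$. This region includes the experiments in [5], which use $r=2$. For $pr\le2$, local optimality of the step does not ensure convergence, and the failure can occur on an open set of consistent data. Making infinitely many of the steps exact is a remedy for all exponents.

For $r<2$, however, even exact steps leave the method polynomially slower than Landweber's in the worst case. Unlike the counterexample of Theorem 2, this lower bound follows an unstable orbit and uses specially chosen data. We do not claim that it describes typical behaviour, and we do not know whether the exponent $\Theta$ is sharp.
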